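\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\fix}{\mathrm{fix}}

\begin{document}

\title[Limits of SDP for permutation codes]{Limits of semidefinite programming for permutation codes of large distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A permutation code of length $n$ and minimum distance $d$ has at most $n!/(d-1)!$ words. We show that, for $d\ge\sqrt n\log n$ and $n\to\infty$, the semidefinite bound of Bogaerts and Dukes is at least $e^{-(1+o(1))n/d}$ times this trivial bound. The exponent is sharp if also $d=o(n)$. In particular, the program gains only a bounded factor when $d$ is proportional to $n$. For $d\ge n/2$ the gain is at most $e+o(1)$, and the Delsarte bound is asymptotic to the trivial one. The estimates extend to the block-diagonal $k$-point bounds with $k\le d$, at the cost of a factor $e$ per level.
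\end{abstract}

\maketitle

\section{Introduction and notation}

Let $\Sym(n)$ be the group of permutations of $\{1,\dots,n\}$. The \emph{Hamming distance} of $\phi,\psi\in\Sym(n)$ is the number of points moved by $\phi\psi^{-1}$. An $(n,d)$-\emph{code} is a set of permutations with pairwise distances at least $d$, and $M(n,d)$ is the largest size of such a set. A code meets each coset of $\Sym(d-1)$ at most once. Hence $M(n,d)$ is at most the product of the allowed distances,
$$N:=d(d+1)\cdots n=\frac{n!}{(d-1)!}.$$

This bound appears in the work of Frankl and Deza \cite{FD}. Tarnanen \cite{T} improved it in small cases with Delsarte's linear program \cite{Del}, whose value we call $M_{LP}$. Bogaerts and Dukes \cite{BD} then adapted Schrijver's semidefinite program \cite{Sch} to permutations. Its value $M_{SDP}$ gives $M(6,5)\le25$, $M(7,5)\le134$ and $M(7,4)\le535$, where $N$ is $30$, $210$ and $840$. A recent account of the available upper bounds is in \cite{AJMR}.

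When $d/n$ tends to a limit in $(0,1)$, the constructions known to us, such as the greedy one and the algebraic ones in \cite{MN}, fall short of $N$ by a factor exponential in $n$. This leaves a great deal of room for the semidefinite program to improve on $N$. We show that it gains only a constant factor there. Our results also apply to the $k$-point bounds $M_k$ defined in Section~\ref{programs}, which satisfy
$$M(n,d)\le\dots\le M_4\le M_3\le M_{SDP}\le M_{LP}\le N .$$

\begin{thm}\label{main}
As $n\to\infty$, uniformly for $\sqrt n\log n\le d\le n$ and $2\le k\le d$,
$$M_k\ge e^{3-k}\,e^{-(1+o(1))n/d}\,N .$$
In particular, $M_{SDP}\ge e^{-(1+o(1))n/d}N$ in this range.
\end{thm}

\begin{thm}\label{half}
As $n\to\infty$, uniformly for $n/2\le d\le n$ and $2\le k\le d$,
$$M_k\ge(1-o(1))\,e^{2-k}N .$$
In particular, $M_{LP}=(1-o(1))N$ and $M_{SDP}\ge(1/e-o(1))N$ in this range.
\end{thm}

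So, for $d$ proportional to $n$, an exponential improvement of $N$ by this hierarchy needs linearly many levels. For smaller $d$, Theorem~\ref{main} matches the classical code--anticode bound to first order in the exponent.

\begin{corollary}\label{sharp}
If $\sqrt n\log n\le d=o(n)$, then $M_{LP}$, $M_{SDP}$ and all $M_k$ with $2\le k=o(n/d)$ are of the form $e^{-(1+o(1))n/d}N$.
\end{corollary}

The closest earlier work known to us is that of Ellis, Friedgut and Pilpel \cite{EFP}. For fixed $n-d$ and large $n$, they weight conjugacy classes so as to show that the corresponding Lov\'asz theta number equals $N$. Their weights may have either sign, and they concern pairs only. We need weights that are nonnegative and bounded, with $n-d$ almost as large as $n$. We pass from pairs to larger sets by a product formula of the kind that Feige and Krauthgamer \cite{FK} used for random graphs. Eigenvalues are computed from shifted Schur functions, as Renteln \cite{Ren} did for the derangement graph.

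From now on $d\ge\sqrt n\log n$, logarithms are natural, $n$ is large, and
$$r=d-1,\qquad t=n-r,\qquad s=n/r .$$
All estimates are uniform in the parameters other than $n$. We write $e^{-\omega(r)}$ for a quantity that is eventually below $e^{-Cr}$ for each fixed $C$. Since $s/r\to0$ and $r!\ge(r/e)^r$, we have
\begin{equation}\label{sizes}
es\le\sqrt n,\qquad n^{\sqrt n}\le e^{O(r)},\qquad n^r\le r!\,(es)^r,\qquad s^r\le r!\,e^{-\omega(r)} .
\end{equation}

Falling factorials are written $(x)_m$. A binomial coefficient $\binom ab$ with $a\ge0$ is zero unless $0\le b\le a$. For a partition $\lambda$ of $n$, let $\chi_\lambda$ be the irreducible character and $f^\lambda$ its degree. If $h$ is a real class function, the symmetric matrix $(h(\phi\psi^{-1}))$ has eigenvalues $\hat h(\lambda)$, where
\begin{equation}\label{fourier}
\hat h(\lambda)=\frac1{f^\lambda}\sum_\sigma h(\sigma)\chi_\lambda(\sigma),\qquad
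h=\frac1{n!}\sum_\lambda\hat h(\lambda)f^\lambda\chi_\lambda .
\end{equation}
Finally, $\|h\|^2=\sum_\sigma h(\sigma)^2$.

\section{The programs and a family of feasible solutions}\label{programs}

Delsarte's program maximizes $\sum_\sigma a(\sigma)$ over class functions $a\ge0$ with $a(\id)=1$ and $(a(\phi\psi^{-1}))\succeq0$, where $a$ vanishes at distances $1,\dots,r$ from $\id$.

The program of \cite[Section 4]{BD} maximizes the trace of a symmetric matrix $R_1$, indexed by $\Sym(n)$ and invariant under conjugation and inversion. Its entries lie in $[0,1]$ and vanish on pairs at distances $1,\dots,r$. Also $R_1(\id,\id)=1$ and $R_1(\id,\phi)=R_1(\phi,\phi)$. Both $R_1$ and the matrix
$$R_2(\phi,\psi)=R_1(\id,\phi\psi^{-1})-R_1(\phi,\psi)$$
must be positive semidefinite.

For the higher levels, take commuting variables $X_\phi$ with $X_\phi^2=X_\phi$. Put $X_S=\prod_{\phi\in S}X_\phi$ and $\overline X_T=\prod_{\phi\in T}(1-X_\phi)$. A real function $y$ on the subsets of $\Sym(n)$ of size at most $k$ defines a linear functional $L$ by $L(X_S)=y(S)$. Let $M_k$ be the maximum of $\sum_\phi y(\{\phi\})$ under the following conditions, where $S$ and $T$ are disjoint.
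\begin{itemize}
\item[(a)] $y(\emptyset)=1$, and $y(S)=0$ unless $S$ is an $(n,d)$-code.
\item[(b)] $L(X_S\overline X_T)\ge0$ if $|S|+|T|\le k$.
\item[(c)] $L(X_S\overline X_T\,g^2)\ge0$ if $|S|+|T|\le k-2$ and $g$ has degree at most one.
\end{itemize}
This is the block-diagonal hierarchy of \cite{GLV}, which refines that of Lov\'asz and Schrijver \cite{LS}, with the linear inequalities (b) added. Evaluation at the indicator vector of a code is feasible, so $M(n,d)\le M_{k+1}\le M_k$. The next lemma is standard.

\begin{lemma}\label{compare}
We have $M_2\le M_{LP}$ and $M_3\le M_{SDP}\le M_{LP}$. If all distances in a nonempty set $\mathcal A\subseteq\Sym(n)$ are at most $r$, then $M_{LP}\le n!/|\mathcal A|$.
\end{lemma}

\begin{proof}
Average an optimal $y$ over the isometries of $\Sym(n)$, and let $\rho=y(\{\id\})$. Then $a(\sigma)=y(\{\id,\sigma\})/\rho$ is feasible for Delsarte's program. By (c), $L((\sum X_\phi)^2)\ge(n!\rho)^2$, which says that $\sum a(\sigma)\ge n!\rho$.

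For $k=3$, take $R_1(\phi,\psi)=y(\{\id,\phi,\psi\})/\rho$. Its trace is $\sum a(\sigma)$, and its entries lie in $[0,1]$ by (b). Condition (c) with $S=\{\id\}$ gives $R_1\succeq0$, and with $T=\{\id\}$ it gives $R_2\succeq0$. Next, for any feasible $R_1$, the function $R_1(\id,\cdot)$ is feasible for Delsarte's program, because $R_1+R_2\succeq0$.

Finally, if $a$ is optimal, then $(a(\phi\psi^{-1})-M_{LP}/n!)\succeq0$. Summing over $\mathcal A\times\mathcal A$ gives $|\mathcal A|\ge|\mathcal A|^2M_{LP}/n!$.
\end{proof}

One suitable class function is enough to give feasible solutions at all levels up to $d$.

\begin{prop}\label{lift}
Let $p$ be a class function with $0\le p\le e$ that vanishes on the permutations moving at most $r$ points. Put $h=1-p$. Suppose that $\Lambda\ge r!$, that $\|h\|^2\le n^re^{O(r)}$, and that
$$-e^{O(r)}\Lambda\le\hat h(\lambda)\le\Lambda\quad\text{for all }\lambda .$$
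Then $M_k\ge(1-1/r)\,e^{2-k}\,n!/\Lambda$ for $2\le k\le d$.
\end{prop}

\begin{proof}
Put $\rho=(1-1/r)e^{2-k}/\Lambda\le1/r!$, and define
$$y(S)=\rho^{|S|}\prod_{\{\phi,\psi\}\in\binom S2}p(\phi\psi^{-1}),\qquad w_S(\phi)=\prod_{\theta\in S}p(\phi\theta^{-1}).$$
The objective value is $n!\rho$, and (a) holds. For $\phi\notin S$ we have $y(S\cup\{\phi\})=\rho\,w_S(\phi)y(S)$, with $0\le w_S\le e^{|S|}$. Therefore
\begin{equation}\label{add}
0\le y(S\cup W)\le\rho e^k\,y(S)
\end{equation}
whenever $W$ is nonempty, disjoint from $S$, and $|S\cup W|\le k$. Condition (b) now follows from $2^k\rho e^k<1$ and the expansion
\begin{equation}\label{expand}
X_S\overline X_T=\sum_{W\subseteq T}(-1)^{|W|}X_{S\cup W}.
\end{equation}

For (c), write $g=g_*+\sum g_\phi X_\phi$. Substituting $X_\phi=1$ on $S$ and $X_\phi=0$ on $T$ in $g$ does not change $X_S\overline X_Tg^2$, so we may assume that $g_\phi=0$ on $S\cup T$. For $U=S\cup W$ with $W\subseteq T$, put
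\begin{gather*}
m_U=g_*+\rho\sum_\phi w_U(\phi)g_\phi,\qquad V_U=\rho\sum_\phi w_U(\phi)g_\phi^2,\\
Q_U=\rho^2\sum_{\phi,\psi}w_U(\phi)g_\phi\,w_U(\psi)g_\psi\,h(\phi\psi^{-1}).
\end{gather*}
Expanding $g^2$ and using $p(\id)=0$ gives
$$L(X_Ug^2)=y(U)\,(m_U^2+V_U-Q_U).$$
Since $w_U\le e^{k-2}$, the eigenvalue bounds yield $Q_U\le(1-1/r)V_U$ and $|Q_U|\le e^{O(r)}V_U$. In particular,
\begin{equation}\label{leading}
L(X_Sg^2)\ge y(S)\,(m_S^2+V_S)/r .
\end{equation}

Now let $W\ne\emptyset$. We have $V_U\le e^kV_S$. Telescoping the product gives $|w_W(\phi)-1|\le e^k\sum_{\theta\in W}|h(\phi\theta^{-1})|$. By Cauchy--Schwarz,
$$(m_U-m_S)^2\le V_S\,\rho\sum_\phi w_S(\phi)(w_W(\phi)-1)^2\le V_S\,\rho\,k^2e^{3k}\|h\|^2 .$$
Together with (\ref{add}) and $k\le r+1$, this shows that
$$|L(X_Ug^2)|\le e^{O(r)}(\rho+\rho^2n^r)\,y(S)\,(m_S^2+V_S).$$
By (\ref{sizes}), $\rho+\rho^2n^r\le e^{-\omega(r)}$. Hence (\ref{leading}) outweighs the fewer than $2^k$ other terms arising from (\ref{expand}), and (c) holds.
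\end{proof}

\section{Functions of the number of fixed points}

Let $\lambda$ be a partition of $n$ with $q$ diagonal boxes and conjugate $\lambda'$. For $1\le j\le q$, put $\alpha_j=\lambda_j-j+1$ and $\beta_j=\lambda'_j-j$. Then $\alpha_1>\dots>\alpha_q\ge1$, $\beta_j\ge0$ and $\sum(\alpha_j+\beta_j)=n$. Set $\alpha_0=0$, and define $c_0,\dots,c_q$ by
\begin{equation}\label{partial}
\frac1v\prod_{j=1}^q\frac{v+\beta_j}{v-\alpha_j}=\sum_{j=0}^q\frac{c_j}{v-\alpha_j}.
\end{equation}
Each residue $c_j$ is a product of $q$ integers from $[0,n]$, divided by a nonzero integer. As $q\le\sqrt n$, we get
\begin{equation}\label{crude}
\sum_j|c_j|\le e^{O(r)} .
\end{equation}

\begin{lemma}\label{residue}
If $h(\sigma)=\sum_{m=0}^nb_m\binom{\fix(\sigma)}m$, then
$$\hat h(\lambda)=\sum_{j=0}^qc_j\Phi(\alpha_j),\qquad\text{where }\ \Phi(x)=\sum_{m=0}^nb_{n-m}(x)_m .$$
\end{lemma}

\begin{proof}
The function $\binom{\fix(\sigma)}{n-m}$ is the sum of the indicators of $\binom nm$ conjugates of $\Sym(m)$. By the branching rule, its eigenvalue is $H_m=(n)_mf^{\lambda/(m)}/f^\lambda$, where $f^{\lambda/(m)}$ counts standard skew tableaux. Okounkov and Olshanski \cite[Theorems 8.1 and 12.1]{OO} prove that
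$$\sum_{m}\frac{H_m}{(v-1)_m}=\prod_{i\ge1}\frac{v+i-1}{v+i-1-\lambda_i}.$$
If $\lambda$ has $\ell$ rows, then the $\beta_j$ and the numbers $i-1-\lambda_i$ with $q<i\le\ell$ together list $0,\dots,\ell-1$; see \cite[Section I.1]{Mac}. So the product equals $\prod_j(v+\beta_j)/(v-\alpha_j)$, which is $\sum_jc_jv/(v-\alpha_j)$ by (\ref{partial}). The case of a single row gives $v/(v-x)=\sum_m(x)_m/(v-1)_m$ for integers $x\ge0$. The functions $1/(v-1)_m$ are linearly independent, so $H_m=\sum_jc_j(\alpha_j)_m$. The lemma follows by linearity.
\end{proof}

For $r\le R<n$ and integers $f\ge0$, define
$$P_R(f)=e\sum_{0\le m<n-R-f}\frac{(-1)^m}{m!}.$$
Then $0\le P_R\le e$, and $P_R(f)=0$ for $f\ge n-R$. We mix these functions with nonnegative weights $\pi_0,\dots,\pi_{t-1}$ of sum one. Call the weights \emph{admissible} if
\begin{equation}\label{adm}
\pi_a\le2^r\,\frac{r!}{(r+a)!}\quad\text{for all }a.
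\end{equation}
In that case $\pi_a\le2^rr^{-a}$, and so
\begin{equation}\label{moment}
\sum_a\pi_a\,n^{a/2}\le e^{O(r)} .
\end{equation}
Put $p_0(\sigma)=\sum_a\pi_aP_{r+a}(\fix(\sigma))$ and $h_0=1-p_0$. Also put $\Psi(n)=0$ and
\begin{equation}\label{psi}
\Psi(x)=x!\sum_a\pi_a(-1)^{r+a-x}\binom{n-x-1}{r+a-x}\qquad(0\le x<n).
\end{equation}

\begin{prop}\label{mixture}
For admissible weights, the following hold.
\begin{itemize}
\item[(i)] $\|h_0\|^2\le n^re^{O(r)}$.
\item[(ii)] $|\hat h_0(\lambda)|\le\min(\lambda_1,r)!\;s^re^{O(r)}$.
\item[(iii)] $\hat h_0(\lambda)=\sum_{j:\,\alpha_j>r/2}c_j\Psi(\alpha_j)+o(r!)$.
\end{itemize}
\end{prop}

\begin{proof}
At most $n^{R+l}$ permutations move $R+l$ or fewer points, and $|1-P_R(n-R-l)|\le e/l!$. Hence
$$\sum_\sigma\bigl(1-P_R(\fix(\sigma))\bigr)^2\le e^2n^R\sum_{l\ge0}\frac{n^l}{l!^2}\le e^{2+2\sqrt n}\,n^R .$$
The triangle inequality and (\ref{moment}) give (i).

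We next compute $\Phi$ for a single function $1-P_R$. We have $1-P_R(f)=\sum_mb_m\binom fm$, where $b_m=B^{(m)}(0)$ and
$$B(z)=e^{-z}\sum_{f\ge0}(1-P_R(f))\frac{z^f}{f!}=1-e^{1-z}\sum_{m<n-R}\frac{(z-1)^m}{m!}.$$
Thus $B(1)=0$ and $B'(z)=e^{1-z}(z-1)^{n-R-1}/(n-R-1)!$. By the Leibniz rule,
$$B^{(n-x)}(1)=(-1)^{R-x}\binom{n-x-1}{R-x}\qquad(0\le x<n),$$
and, for $i\ge1$,
$$|b_{n+i}|\le e\sum_{l\ge0}\frac1{l!}\binom{n+i-1}{R+i+l}\le e\sum_{l\ge0}\frac{(es)^{R+i+l}}{l!}.$$
For integers $0\le x\le n$, the Taylor series of $B$ gives
$$\Phi(x)=x!\,B^{(n-x)}(1)-\sum_{i\ge1}\frac{x!}{(x+i)!}\,b_{n+i}.$$
The last sum has absolute value at most $e^{1+2es}(es)^R$. Average over $R=r+a$, using $es\le\sqrt n$ and (\ref{moment}). By Lemma~\ref{residue} and (\ref{crude}), we obtain
\begin{equation}\label{approx}
\Bigl|\hat h_0(\lambda)-\sum_{j=0}^qc_j\Psi(\alpha_j)\Bigr|\le s^re^{O(r)}=o(r!).
\end{equation}

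It remains to bound $\Psi$. The binomial coefficient in (\ref{psi}) is at most $\sum_{m\le r+a}\binom nm\le(es)^{r+a}$, so $|\Psi(x)|\le x!\,s^re^{O(r)}$. For $x\ge r$, writing $r+a=x+l$ and using (\ref{adm}) gives
$$|\Psi(x)|\le2^rr!\sum_{l\ge0}\frac{n^l}{l!\,x^l}\le r!\,e^{O(r)}.$$
Since every $\alpha_j\le\lambda_1$, these two bounds prove (ii).

Finally, let $x=r-i$ with $i\ge r/2$. As $(r)_i\ge(r/e)^i$ and $n/i\le\sqrt n$,
$$|\Psi(x)|\le x!\,\frac{n^i}{i!}\sum_a\pi_a\Bigl(\frac ni\Bigr)^a\le r!\Bigl(\frac{e^2s}i\Bigr)^ie^{O(r)}\le r!\,e^{-\omega(r)} .$$
By (\ref{crude}), the terms of (\ref{approx}) with $\alpha_j\le r/2$ contribute $o(r!)$. This proves (iii).
\end{proof}

\section{Discarding partitions with long rows}

The residues $c_j$ can be large when $\lambda$ has several long rows of nearly equal length. Such partitions have very small Plancherel measure, and this lets us remove them from $h_0$. Put
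$$\eta=(\log n)^{-1/2},\qquad
J=\begin{cases}2&\text{if }s\le\log^4n,\\ \lceil\log^2n\rceil&\text{otherwise.}\end{cases}$$
Call $\lambda$ \emph{regular} if $\lambda_J<\eta r$, and \emph{irregular} otherwise. In both cases of the definition of $J$,
\begin{equation}\label{J}
(J-1)\,n^{J-2}=e^{o(s)} .
\end{equation}

\begin{lemma}\label{regular}
Let $\lambda$ be regular. At most $J-1$ indices $j$ have $\alpha_j>r/2$. For each of them, with $x=\alpha_j$,
$$|c_j|\le n^{J-2}\exp\Bigl(\frac{n-x}{(1-2\eta)x}\Bigr).$$
If $J=2$, the only possible such index is $j=1$, and $c_1>0$.
\end{lemma}

\begin{proof}
Only $\alpha_1,\dots,\alpha_{J-1}$ can be at least $\eta r$. By (\ref{partial}),
$$c_j=\prod_{l=1}^q\Bigl(1+\frac{\beta_l}x\Bigr)\prod_{\substack{1\le l\le q\\ l\ne j}}\frac x{x-\alpha_l}.$$
At most $J-2$ factors of the second product have $\alpha_l\ge\eta r$, and each has absolute value at most $n$. The others have $\alpha_l/x<2\eta$, so they are positive and at most $\exp(\alpha_l/((1-2\eta)x))$. Now use $\sum_l\beta_l+\sum_{l\ne j}\alpha_l=n-x$.
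\end{proof}

\begin{prop}\label{discard}
Given admissible weights, there is a class function $p$ with $0\le p\le e$, vanishing on the permutations that move at most $r$ points, such that $h=1-p$ satisfies $\|h\|^2\le n^re^{O(r)}$ and
$$\hat h(\lambda)=\begin{cases}
\sum_{j:\,\alpha_j>r/2}c_j\Psi(\alpha_j)+o(r!)&\text{if $\lambda$ is regular,}\\
o(r!)&\text{otherwise.}\end{cases}$$
\end{prop}

\begin{proof}
Let $E$ be the part of the expansion (\ref{fourier}) of $h_0$ that comes from irregular partitions. Then
$$\varepsilon:=\max_\sigma|E(\sigma)|\le\sum_{\lambda\text{ irregular}}|\hat h_0(\lambda)|\,\frac{(f^\lambda)^2}{n!}.$$
We claim that
\begin{equation}\label{eps}
\varepsilon\le s^{-r}e^{-\omega(r)} .
\end{equation}

Let $\nu=(\lambda_{J+1},\lambda_{J+2},\dots)$, a partition of some integer $m$. A standard tableau of shape $\lambda$ is determined by the sets of entries in its first $J$ rows and a standard tableau of shape $\nu$. So $f^\lambda\le n!\,f^\nu/(\lambda_1!\cdots\lambda_J!\,m!)$. With $u(x)=n^x/x!^2$, this gives
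$$\frac{(f^\lambda)^2}{n!}\le u(\lambda_1)\cdots u(\lambda_J)\,\frac{(f^\nu)^2}{m!}.$$
For each $m$, the last factor sums to one over $\nu$. Since $n^x/x!$ increases for $x\le r$ and $u(x)$ decreases for $x\ge r$, we have $\min(x,r)!\,u(x)\le n^r/r!\le(es)^r$ for all $x$. Moreover, $u(x)\le\kappa^x$ for $x\ge\eta r$, where
$$\kappa=\frac{e^2n}{(\eta r)^2}=O(1/\log n).$$
Summing over $\nu$ and $\lambda_1,\dots,\lambda_J$, and using Proposition~\ref{mixture}(ii), we find
$$s^r\varepsilon\le s^{3r}e^{O(r)}\,(2\kappa^{\eta r})^{J-1}.$$
If $s\le\log^4n$, then $\kappa\le n^{-1/2}$, and the right side is at most
$$\exp\bigl(O(r\log\log n)-\tfrac12r\sqrt{\log n}\bigr).$$
Otherwise we use $2\kappa^{\eta r}\le e^{-\eta r}$, and it is at most
$$\exp\bigl(O(r\log n)-\tfrac12r\log^{3/2}n\bigr).$$
This proves (\ref{eps}).

Put $p_1=p_0+E$. Then $1-p_1$ is the orthogonal projection of $h_0$ onto the regular characters. By Proposition~\ref{mixture}, it has the required norm and eigenvalues.

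Define $p(\sigma)=0$ if $\sigma$ moves at most $r$ points. Otherwise, let $p(\sigma)$ be the point of $[0,e]$ nearest to $p_1(\sigma)$. Because $p_0$ already obeys these constraints, $|p-p_1|\le\varepsilon$. If $p(\sigma)\ne p_1(\sigma)$, then $p_0(\sigma)$ is within $\varepsilon$ of $0$ or $e$, so $|h_0(\sigma)|\ge1/2$. There are at most $4\|h_0\|^2$ such $\sigma$. Hence $\|h\|\le(1+2\varepsilon)\|h_0\|$ and, by (\ref{sizes}) and (\ref{eps}),
$$\sum_\sigma|p(\sigma)-p_1(\sigma)|\le4\varepsilon\|h_0\|^2\le\varepsilon\,r!\,s^re^{O(r)}=o(r!).$$
So passing from $p_1$ to $p$ changes each eigenvalue by $o(r!)$.
\end{proof}

\section{Two choices of weights and the resulting bounds}

For Theorem~\ref{main} we take Poisson weights. Their mean is chosen so that the alternating sum (\ref{psi}) has enough cancellation near $x=r$.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\mu=t/r^2=o(1)$, and put $\pi_a=\mu^a/(Z\,a!)$ for $0\le a<t$, where $Z\ge1$ makes the sum one. These weights are admissible, since $\binom{r+a}a\mu^a\le2^{r}(2\mu)^a\le2^r$.

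Let $x<n$ and $i=r-x$. The binomial coefficient in (\ref{psi}) vanishes for $a\ge t$. Therefore
\begin{equation}\label{coefficient}
\Psi(x)=\frac{x!}Z\sum_{a\ge0}\frac{\mu^a}{a!}(-1)^{a+i}\binom{t+i-1}{a+i}
=\frac{x!}Z\,[\zeta^i]\;e^{\mu/\zeta}(1-\zeta)^{t+i-1}.
\end{equation}
On the circle $|\zeta|=1/r$ we have
$$|e^{\mu/\zeta}|=e^{t\,\mathrm{Re}\,\zeta},\qquad |1-\zeta|\le\exp\Bigl(-\mathrm{Re}\,\zeta+\frac1{2r^2}\Bigr).$$
Cauchy's estimate then gives
$$|\Psi(x)|\le x!\,r^i\exp\Bigl(\frac{|i|+1}r+\frac n{2r^2}\Bigr).$$
If $|i|\le100s$, then $x!\,r^i=r!\,e^{O(s^2/r)}$, and $s^2/r=o(s)$. So in this range
\begin{equation}\label{near}
|\Psi(x)|\le r!\,e^{o(s)}\qquad\text{and}\qquad\frac{n-x}x=s-1+o(s).
\end{equation}

For $|i|>100s$ we take absolute values in (\ref{coefficient}), using $\mu n\le s^2$ and $\mu r\le s$. If $i>0$, then
$$|\Psi(x)|\le x!\,\frac{n^i}{i!}\,e^{\mu n/i}\le r!\Bigl(\frac{e^2s}i\Bigr)^ie^s .$$
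If $i=-b<0$, then
$$|\Psi(x)|\le(r+b)!\,\frac{\mu^b}{b!}\,e^{\mu n/b}\le r!\Bigl(\frac{es}b+e\mu\Bigr)^be^s .$$
Both bases are less than $1/10$, so
\begin{equation}\label{far}
|\Psi(x)|\le r!\,e^{-100s}\qquad(|i|>100s).
\end{equation}

Take $p$ from Proposition~\ref{discard}, and let $\lambda$ be regular. The exponential factor in Lemma~\ref{regular} is always at most $e^{3s}$, and it equals $e^{s-1+o(s)}$ in the range of (\ref{near}). By (\ref{near}), (\ref{far}) and (\ref{J}),
$$|\hat h(\lambda)|\le(J-1)n^{J-2}\,r!\,e^{s-1+o(s)}+o(r!)=r!\,e^{s-1+o(s)} .$$
The same bound holds for irregular $\lambda$. Proposition~\ref{lift} now gives $M_k\ge e^{3-k-s-o(s)}N$. Since $s=(1+o(1))n/d$, the first statement follows. The second follows from Lemma~\ref{compare}.
\end{proof}

For Theorem~\ref{half} the weights are modelled on the distance distribution that a sharply $t$-transitive set would have.

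\begin{proof}[Proof of Theorem~\ref{half}]
Now $s\le2+o(1)$ and $J=2$. Take the admissible weights $\pi_a=r!/(Z\,(r+a)!)$ for $0\le a<t$, where $Z=1+O(1/r)$. Take $p$ from Proposition~\ref{discard}.

We have $\hat h(\lambda)=o(r!)$ unless $\lambda$ is regular and $x=\lambda_1$ satisfies $r/2<x<n$. In that case put $z=(n-x)/x\le4$ and $i=\max(0,r-x)$. By Proposition~\ref{discard} and Lemma~\ref{regular},
$$\hat h(\lambda)=c_1\Psi(x)+o(r!),\qquad 0<c_1\le e^z+o(1).$$
Substituting $r+a=x+l$ in (\ref{psi}) gives
$$\frac{\Psi(x)}{r!}=\frac1Z\sum_{l\ge i}(-1)^l\binom{n-x-1}l\frac{x!}{(x+l)!}=\sum_{l\ge i}\frac{(-z)^l}{l!}+o(1).$$
The error is uniform: the $l$th term of the first sum has absolute value at most $z^l/l!$, and for fixed $l$ it equals $(-z)^l/l!+O(1/n)$.

If $i=0$, the last sum is $e^{-z}$. If $i>\log n$, it is $o(1)$. If $1\le i\le\log n$, then $z\le1+o(1)$. The partial sums of the series for $e^{-z}$ are nonnegative on $[0,1]$ and uniformly Lipschitz on $[0,4]$, so the last sum is then at most $e^{-z}+o(1)$.

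In all cases, $-O(r!)\le\hat h(\lambda)\le(1+o(1))\,r!$. Proposition~\ref{lift} and Lemma~\ref{compare} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sharp}]
The lower bounds come from Theorem~\ref{main}. For the upper bounds we use the standard anticodes, which go back to \cite{FD}. Put $\tau=t/r=s-1$ and $i=\lfloor\tau\rfloor=o(r)$. Let $\mathcal A$ consist of the permutations fixing at least $t+i$ of the first $t+2i$ points. Any two of them share $t$ fixed points, so their distance is at most $r$. Counting those that fix exactly $t+i$ of these points gives
$$|\mathcal A|\ge\binom{t+2i}i(r-i)!\Bigl(1-\frac i{r-i}\Bigr)\ge(1-o(1))\,r!\,\frac{\tau^i}{i!}.$$
By Lemma~\ref{compare},
\begin{equation}\label{anticode}
M_{LP}\le(1+o(1))\,\frac{i!}{\tau^i}\,N .
\end{equation}
When $s\to\infty$, Stirling's formula gives $\tau^i/i!=e^{(1-o(1))s}$.
\end{proof}

Inequality (\ref{anticode}) also holds when $d/n\to\delta>0$. For $\delta<1/2$ it keeps $M_{LP}/N$ away from one, so the constant $1/2$ in Theorem~\ref{half} cannot be lowered. Table~\ref{limits} shows some of the resulting estimates.

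\begin{table}[h]
$$\begin{array}{|c|c|c|}
\hline
\delta&\liminf M_{SDP}/N\text{ is at least}&\limsup M_{LP}/N\text{ is at most}\\
\hline
[1/2,1]&e^{-1}&1\\
1/3&e^{-3}&1/2\\
1/4&e^{-4}&2/9\\
1/5&e^{-5}&3/32\\
\hline
\end{array}$$
\caption{The two programs compared with $N=n!/(d-1)!$ as $d/n\to\delta$.}
\label{limits}
\end{table}

\section{Concluding remarks}

Our lower bounds concern the values of the programs, and they give no new codes. For $d$ proportional to $n$ they leave two possibilities. Either there are codes within a factor $e^{o(n)}$ of $N$, or every $M_k$ with $k=o(n)$ overestimates $M(n,d)$ exponentially for infinitely many $n$.

By Lemma~\ref{compare}, Theorem~\ref{half} also gives an eigenvalue proof that a family of permutations with at least $t\le n/2$ pairwise agreements has at most $(1+o(1))(n-t)!$ members. Exact results in almost all of this range were obtained by other methods in \cite{Kup}.

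The argument does not cover the full Lasserre hierarchy, where $g$ in (c) may have higher degree. The quadruple bound of \cite{GMS} is therefore a natural next candidate for an exponential gain. We also do not know whether the factor $e$ in Theorem~\ref{half} is needed. For this reason, and because our estimates are asymptotic, the question in \cite{BD} of whether the program proves $M(10,9)<90$ is not settled here.

\end{document}
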